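# Resilient and constrained consensus against undetectable attacks: Exact thresholds for linear agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Zhang, Zhang and Shi proposed a distributed model predictive control (DMPC) scheme for input-constrained linear agents on $(F+1)$-robust networks. Their analysis assumes that attacks are detected and that the optimization is initially feasible. We remove the first assumption and replace the second by an explicit condition. The agents are identical and stabilizable, share a coordinate frame, and communicate synchronously over an undirected graph.

If the system matrix has spectral radius $\rho(A)\le1$, our protocol reaches consensus within the input constraints from every initial state, under every $F$-local Byzantine attack. If $\rho(A)>1$, it does so from a prescribed cube whose unstable part lies in the interior of a translate of the null-controllable set. The attacker may influence the common trajectory. For $\rho(A)=1$ and initial states in a known cube $\mathcal X$, the worst-case disagreement between neighbors is asymptotically at most $(1+\varepsilon)\max_{z\in\mathcal X}\|A^tz\|/t$.

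On an explicit class of graphs, this constant is optimal among deterministic protocols that preserve unanimous attack-free motion, and the region is optimal up to its boundary. For such protocols and $\rho(A)\ge1$, the robustness needed to guarantee agreement uniformly over attacks is exactly $F+1$ if $A$ is power bounded and $2F+1$ otherwise. Sufficiency of $2F+1$ uses knowledge of the graph and, when $\rho(A)>1$, a small initial disagreement.

**Keywords:** Distributed MPC, resilient consensus, input constraints, Byzantine attacks, network robustness.

## 1 Introduction

A multi-agent system (MAS) that seeks consensus over an insecure network faces two obstacles. Some of its messages may be false, and its actuators are bounded. The obstacles interact: the dynamics can amplify a small lie until no admissible input corrects it.

Wei et al. [1] treat both obstacles by DMPC. Their main theorem asserts resilient consensus under $F$-local attacks on $(F+1)$-robust graphs. It rests on a feasibility theorem that assumes the attacks are caught by a test on successive predicted trajectories. An attacker who revises its predictions slowly passes this test.

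Two lines of work are relevant to removing that assumption.

*Resilient and constrained consensus:* Trimming algorithms tolerate arbitrary $F$-local attacks on $(2F+1)$-robust graphs [2], and they extend to weakly stable linear agents [3]. Input bounds for integrators with leaders are treated in [4], and constraints on the agreed value in [5]. The reputation method of [6] needs no fault bound, but it assumes an honest majority around each honest agent and has no plant dynamics. Without attacks, [7] obtains global consensus under saturation for neutrally stable agents and double integrators, using relative measurements.

*Weak Byzantine agreement:* Lamport [8] required a correct outcome only in fault-free runs. He showed that bounded static values can then be approximately agreed upon in a complete network despite any number of faults, with error inversely proportional to the number of rounds. Fischer, Lynch and Merritt [9] proved impossibility results by running a protocol on a covering graph. We use both ideas. In these works, outputs can jump and do not drift.

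This leaves the following question. *For which input-constrained linear agents does $(F+1)$-robustness suffice when attacks cannot be detected?*

*Contributions:* We answer the question for the model of Section 2.

- Theorem 2 gives constrained consensus on every $(F+1)$-robust graph without detection. It is global if $\rho(A)\le1$, with arbitrary Jordan blocks. If $\rho(A)>1$, it requires the unstable modes to be steerable to a trajectory fixed in advance. The main tool is a kernel that moves an agent between polynomially growing trajectories with inputs of order $1/t$.
- Theorem 3 gives matching converses on a class of graphs that we call confusable. They cover the constant in the disagreement bound for $\rho(A)=1$, and the region for $\rho(A)>1$.
- Theorem 4 determines the exact robustness thresholds for deterministic nontrivial protocols, and shows that they depend on the dynamics.

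Section 2 states the problem. Sections 3 and 4 construct the protocol, and Section 5 analyzes it. Section 6 gives examples, and Section 7 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the sum norm, and $\|x\|_P^2=x^{\rm T}Px$. The spectral projection of $A$ for the eigenvalues of modulus at most one is $\Pi$. We put $\Pi_u=I-\Pi$ and let $A_u$ be the restriction of $A$ to the range of $\Pi_u$. The size of the largest Jordan block on the unit circle is $\kappa$, with $\kappa=1$ if there is none. The matrix $A$ is *power bounded* if $\sup_t\|A^t\|<\infty$. We write $\Delta f(t)=f(t+1)-f(t)$. The *spread* of a family of vectors is its diameter.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

Let $\mathcal G$ be an undirected graph on $\mathcal V=\{1,\dots,M\}$, and let $F\ge1$.

**Definition 1** ($r$-robust graph [2]). A set $S\subseteq\mathcal V$ is *$r$-reachable* if some member of $S$ has at least $r$ neighbors outside $S$. The graph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable.

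**Definition 2** ($F$-local attack). A nonempty subgraph $H$ is *admissible* if each of its vertices has at most $F$ links of $\mathcal G$ that are not in $H$. An *$F$-local attack* selects an admissible $H$, whose agents and links are called *normal*. Normal agents follow the protocol, and normal links deliver faithfully. On all other links, an omniscient adversary delivers arbitrary messages or none.

This covers Byzantine agents, attacked links and mixtures of the two. An attacked link counts at both ends. A run is *attack-free* if $H=\mathcal G$.

**Definition 3** (Confusable graph). An $(F+1)$-robust graph is *confusable* if two admissible subgraphs have a disconnected intersection, or if three have no common vertex.

These are the cut and three-set obstructions of Byzantine agreement with general adversaries [13, 15], adapted to Definition 2.

**Lemma 1.** *In an $(F+1)$-robust graph, admissible subgraphs are connected, and any two share a vertex. A $(2F+1)$-robust graph is not confusable.*

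*Proof.* A component of an admissible subgraph is not $(F+1)$-reachable. Hence no two such components are disjoint, which proves the first claim.

Likewise, a component of the intersection of two admissible subgraphs is not $(2F+1)$-reachable. In a $(2F+1)$-robust graph, $H_1\cap H_2$ is therefore connected, and it meets the nonempty graph $H_2\cap H_3$. ∎

### 2.2 Resilient consensus of the constrained MAS

The agents satisfy
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad u_i(t)\in\mathcal U_i,\qquad x_i(0)\in\mathcal X=[-R,R]^n. \tag{1}$$
Here $R>0$, and $R=\infty$ means $\mathcal X=\mathbb R^n$. The following is assumed throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable. Each $\mathcal U_i$ is compact and convex, with the origin in its interior.

In round $t$, an agent sends messages, receives messages, and then applies $u_i(t)$. A *protocol* is any deterministic rule that computes the outgoing messages and an input in $\mathcal U_i$ from the agent's initial state and the messages received so far. The lower bounds allow unlimited memory, unlimited messages and full knowledge of $\mathcal G$.

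We seek two properties.

1) *Resilient agreement:* under every $F$-local attack, $x_i(t)-x_j(t)\to0$ for all normal $i,j$.

2) *Nontriviality:* for each $z\in\mathcal X$, in the attack-free run where all agents start at $z$, we have $x_i(t)-A^tz\to0$.

We call that run the *unanimous run* from $z$. The second property excludes protocols that simply send every agent to the origin.

For $R<\infty$, define
$$W(t)=\sup\|x_i(t)-x_j(t)\|,\qquad g(t)=\max_{z\in\mathcal X}\|A^t\Pi z\|.$$
The supremum is over initial states in $\mathcal X$, $F$-local attacks and normal links $\{i,j\}$. If $A$ has an eigenvalue on the unit circle, then $g(t)=\Theta(t^{\kappa-1})$.

## 3 Target update and transition kernel

Each agent keeps a *target* $y_i(t)\in\mathcal X$, which labels the free trajectory $\tau\mapsto A^\tau\Pi y_i(t)$. This section describes how targets change and how an agent follows a change.

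### 3.1 Distributed target update

Fix a resolution $\delta>0$. Missing and malformed messages are ignored.

**Algorithm 1** (Target update for agent $i$).

1. Keep a table with $M$ slots. Initially only slot $i$ is filled, with $x_i(0)$. In rounds $0,\dots,M-1$, send the table to all neighbors. Fill each empty slot for which a neighbor offers an entry in $\mathcal X$, breaking ties by the neighbor's index.
2. Put $y_i(t)=x_i(0)$ for $t<M$. Let $y_i(M)$ be the mean of the filled slots.
3. In each round $t\ge M$, send $y_i(t)$ and update every coordinate separately. Let $y$ be its current value. Let $\mu$ be the point closest to $0$ in the interval spanned by $y$ and the received values. Keep $y$ if $\mu=y$. Otherwise replace it by $\delta\operatorname{sign}(\mu)\lfloor|\mu|/\delta\rfloor$.

The number $\mu$ is the minmod function familiar from numerical conservation laws.

**Lemma 2.** *Whatever messages agent $i$ receives, $y_i(t)$ stays in $\mathcal X$, changes finitely often, and satisfies*
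$$\sum_{s\ge M}\|y_i(s)-y_i(s-1)\|_1\le v_i:=\|y_i(M)-x_i(0)\|_1+\|y_i(M)\|_1. \tag{2}$$
*For every normal link $\{i,j\}$ and every coordinate $q$,*
$$\sum_{s>M}|y_i^q(s)-y_j^q(s)|\le|y_i^q(M)|. \tag{3}$$

*Proof.* In step 3, the new value lies between $0$ and the old value. This gives (2) and membership in $\mathcal X$. Each change lands on a point of $\delta\mathbb Z$ of strictly smaller modulus, so there are finitely many changes.

The new value also lies between $0$ and each received value. Hence, for $s>M$, both $y_i^q(s)$ and $y_j^q(s)$ lie between $0$ and $y_i^q(M)$. Let $m_s$ be the larger of their moduli. Then $m_{s+1}$ is at most the smaller one, so
$$|y_i^q(s)-y_j^q(s)|\le m_s-m_{s+1}.$$
Summing gives (3). ∎

### 3.2 Transition kernel

A target change at time $s$ can displace the desired trajectory by an amount of order $s^{\kappa-1}$, and the attacker chooses $s$. The transition must use small inputs. It must also keep together two neighbors that begin it one round apart.

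Fix $\varepsilon>0$. Choose $\sigma\in(0,1/2)$ and a smooth nonincreasing function $\psi$ with
$$\psi=1\text{ on }(-\infty,\sigma],\qquad\psi=0\text{ on }[1-\sigma,\infty),\qquad|\psi'|\le1+\varepsilon.$$
Put $w(t,s)=\psi(s/t)-\psi((s+1)/t)$. Then
$$0\le w(t,s)\le(1+\varepsilon)/t. \tag{4}$$

**Lemma 3.** *There are real matrices $\Phi(t,s)$, defined for integers $t\ge1$ and $s\ge n/\sigma$, with the following properties. Here $\Gamma(t,s)=\Phi(t,s)-\Phi(t,s+1)$, and $C$ depends only on $A$ and $\psi$.*

- (a) *$\Phi(t,s)=0$ if $t\le s$, and $\Phi(t,s)=A^t\Pi$ if $s\le\sigma t$.*
- (b) $\|\Phi(t+1,s)-A\Phi(t,s)\|\le C/t$.
- (c) $\|\Gamma(t+1,s)-A\Gamma(t,s)\|\le C/t^2$.
- (d) $\|\Gamma(t,s)-w(t,s)A^t\Pi\|\le Ct^{\kappa-3}$.

*Proof.* We construct a complex matrix one Jordan block at a time. Its real part has the same properties, because $A$ and $\Pi$ are real.

On a block with $|\lambda|>1$, put $\Phi=0$. On a block with $|\lambda|<1$, put $\Phi=\psi(s/t)A^t$. For these blocks (a) and (d) are immediate, and the expressions in (b) and (c) vanish or decay exponentially.

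Consider a block of size $h$ with $|\lambda|=1$. Choose a basis in which $A=\lambda(I+J)$, where $J$ is the upper shift. For $y\in\mathbb C^h$, define the polynomial $p(\tau)=\sum_{a=1}^h\binom{\tau}{a-1}y_a$. Then
$$(A^ty)_a=\lambda^t\Delta^{a-1}p(t),\qquad a=1,\dots,h.$$
For a scalar function $f$, let $Z_f(t)$ be the vector with entries $\lambda^t\Delta^{a-1}(fp)(t)$. Define
$$\Phi(t,s)y=Z_{f_0}(t),\qquad f_0(\tau)=\psi(s/\tau).$$
Then $\Gamma(t,s)y=Z_{f_1}(t)$, where $f_1(\tau)=w(\tau,s)$.

If $t\le s$, then $s/\tau\ge s/(s+n)\ge1-\sigma$ on $[t,t+n]$, so $f_0$ vanishes there. If $s\le\sigma t$, then $f_0=1$ on $[t,\infty)$. This proves (a).

The derivatives of $\psi$ have compact support. Hence, uniformly in $s>0$,
$$|\partial_\tau^j\psi(s/\tau)|\le C_j\tau^{-j},\qquad|\partial_\tau^j\partial_s\psi(s/\tau)|\le C_j\tau^{-j-1}.$$
The mean value theorem gives $\Delta^jf_\beta(t)=O(t^{-j-\beta})$ for $\beta\in\{0,1\}$. Also, $\Delta^bp(t)=O(t^{h-1-b}\|y\|)$ for $b<h$, and $\Delta^hp=0$. Now apply the Leibniz formula
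$$\Delta^b(f_\beta p)(t)=\sum_{j=0}^b\binom bj\Delta^jf_\beta(t)\,\Delta^{b-j}p(t+j). \tag{5}$$
For $b\le h$, every term with $j\ge1$ is $O(t^{h-1-b-\beta}\|y\|)$.

The vector $Z_f(t+1)-AZ_f(t)$ is zero except for its last entry, which is $\lambda^{t+1}\Delta^h(fp)(t)$. With $b=h$, the term $j=0$ in (5) vanishes, and the others are $O(t^{-1-\beta}\|y\|)$. This proves (b) and (c).

For (d), take $\beta=1$ and $b=a-1$. The term $j=0$, multiplied by $\lambda^t$, equals $w(t,s)(A^ty)_a$. Other terms occur only when $b\ge1$, and they are $O(t^{h-3}\|y\|)$. ∎

## 4 DMPC for resilient consensus

### 4.1 Pre-designed consensus protocol

Choose $K$, a positive definite $P$ and $\gamma\in(0,1)$ such that $A_K=A+BK$ satisfies $\|A_Ke\|_P\le\gamma\|e\|_P$. Choose $\alpha>0$ so that $\Omega=\{e:\|e\|_P\le\alpha\}$ satisfies $K\Omega\subseteq\mathcal U_i$ for all $i$. By Lemma 3(b), there is $C_0$ with
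$$\|(\Phi(t+1,s)-A\Phi(t,s))y\|_P\le C_0\|y\|_1/t.$$
None of these choices involves the graph.

The closed null-controllable set of the unstable modes is
$$\mathcal C_i=\Big\{-\sum_{k\ge0}A_u^{-k-1}\Pi_uBu_k:\ u_k\in\mathcal U_i\Big\}.$$
Its interior is taken in the range of $\Pi_u$.

**Assumption 2.** There is $\theta$ in the range of $\Pi_u$ such that $\Pi_u\mathcal X-\theta\subseteq\operatorname{int}\mathcal C_i$ for all $i$.

If $\rho(A)\le1$, this holds automatically with $\theta=0$, even for $R=\infty$. Otherwise it forces $R<\infty$. In both cases $\Pi_u\mathcal X-\theta$ is compact.

Let $N\ge1$ be the prediction horizon. At time $M$, agent $i$ computes
$$T_i=\Big\lceil\max\Big\{M+1,\ N,\ \frac n\sigma,\ \frac{C_0v_i}{(1-\gamma)\alpha}\Big\}\Big\rceil.$$
Its reference is
$$r_i(t)=A^t\big(\theta+\Pi x_i(0)\big)+\sum_{s\ge M}\Phi\big(t,\max\{s,T_i\}\big)\big(y_i(s)-y_i(s-1)\big), \tag{6}$$
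where $\Phi(0,\cdot)=0$. By Lemma 3(a), the sum vanishes for $t\le T_i$, and only terms with $s<t$ ever contribute. Thus (6) is causal.

With $e_i=x_i-r_i$, the input has the pre-stabilized form of [10], also used in [1]:
$$u_i(t)=Ke_i(t)+c_i(t). \tag{7}$$

### 4.2 DMPC for constrained consensus

Let $\Psi$ be positive definite. Problem $\mathcal P_i(t)$ is
$$\begin{aligned}
\min\ &\sum_{k=0}^{N-1}\|c(t+k|t)\|_\Psi^2\\
\text{s.t. }\ &e(t|t)=e_i(t),\\
&e(t+k+1|t)=A_Ke(t+k|t)+Bc(t+k|t),&&0\le k<N,\\
&Ke(t+k|t)+c(t+k|t)\in\mathcal U_i,&&0\le k<N,\\
&e(t+k|t)\in\Omega,&&0\le k\le N,\ t+k\ge N.
\end{aligned}$$
It has a unique minimizer whenever it is feasible.

**Algorithm 2** (DMPC-based consensus protocol). In every round, agent $i$ performs Algorithm 1, evaluates (6) and solves $\mathcal P_i(t)$. It applies (7) with $c_i(t)=c^*(t|t)$.

The agents need $M$, their own labels and the design parameters. They need neither $F$ nor the graph.

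## 5 Theoretical analysis

### 5.1 Recursive feasibility analysis

The next lemma is a form of the classical description of null-controllable regions; see [11]. We include a proof.

**Lemma 4.** *Let $Y\subset\mathbb R^n$ be compact, with $\Pi_uY\subseteq\operatorname{int}\mathcal C_i$. For all sufficiently large $N$, every point of $Y$ can be steered into $\Omega$ in $N$ steps with inputs in $\mathcal U_i$.*

*Proof.* Let $D_N$ be the set of states that can be steered into $\operatorname{int}\Omega$ in $N$ steps. These sets are open and convex. They increase with $N$, because the feedback $Ke$ preserves $\operatorname{int}\Omega$. By compactness, it suffices to show that $Y\subseteq D:=\bigcup_ND_N$.

Suppose $e\notin D$, and choose a nonzero linear functional $\xi$ with $\xi e\ge\sup_D\xi$. The set $D$ contains the stable subspace, so $\xi$ vanishes on that subspace.

Let $\Pi_+$ and $A_+$ be the spectral projection and restriction for $|\lambda|\ge1$. Every finite sum $-\sum_kA_+^{-k-1}\Pi_+Bu_k$ with $u_k\in\mathcal U_i$ lies in $D$, because the inputs $u_k$ steer it into the stable subspace. Since $\mathcal U_i$ contains a ball around $0$,
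$$\sum_{k\ge0}\|\xi A_+^{-k-1}\Pi_+B\|<\infty.$$
By stabilizability, $(A_+^{-1},\Pi_+B)$ is controllable. Hence $\xi A_+^{-k}\to0$, and $\xi$ also vanishes on the generalized eigenspaces with $|\lambda|=1$.

Therefore $\xi=\xi\Pi_u\ne0$ and $\xi\Pi_ue\ge\sup_{\mathcal C_i}\xi$. It follows that $\Pi_ue\notin\operatorname{int}\mathcal C_i$, so $e\notin Y$. ∎

For Algorithm 2, choose $N$ by Lemma 4 with $Y=\Pi_u\mathcal X-\theta$, large enough for every $i$.

**Theorem 1.** *Under Assumptions 1 and 2, $\mathcal P_i(t)$ is feasible for all $t$, whatever messages agent $i$ receives. Moreover, $e_i(t)\in\Omega$ and $c_i(t)=0$ for $t\ge N$.*

*Proof.* Put $d_i(t)=r_i(t+1)-Ar_i(t)$, so that
$$e_i(t+1)=A_Ke_i(t)+Bc_i(t)-d_i(t). \tag{8}$$
For $t<T_i$ we have $d_i(t)=0$. For $t\ge T_i$, (2) and (6) give
$$\|d_i(t)\|_P\le C_0v_i/t\le(1-\gamma)\alpha.$$
Since $e_i(0)=\Pi_ux_i(0)-\theta\in Y$, the problem is feasible at time $0$.

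**Case 1: $t<N$.** Here $d_i(t)=0$. Shift the optimal sequence and append $c=0$. The result is feasible at $t+1$, because the predicted terminal state lies in $\Omega$. In particular, $e_i(N)\in\Omega$.

**Case 2: $t\ge N$.** If $e_i(t)\in\Omega$, the zero sequence is feasible and hence optimal. Then (8) gives $\|e_i(t+1)\|_P\le\gamma\alpha+(1-\gamma)\alpha=\alpha$. Induction completes the proof. ∎

### 5.2 Consensus analysis

**Theorem 2.** *Let $\mathcal G$ be $(F+1)$-robust, and let Assumptions 1 and 2 hold. Algorithm 2 has the following properties.*

1) *For all initial states in $\mathcal X$ and every $F$-local attack, the normal agents satisfy their input constraints. There is $y^*\in\mathcal X$ such that*
$$x_i(t)-A^t(\theta+\Pi y^*)\to0\quad\text{for all normal }i.$$

2) *In an attack-free run, $y^*$ is the mean of the initial states. If the attack only deletes links, permanently and in both directions, then $y^*$ is the mean over a set containing all normal agents. If the normal initial states and all vectors supplied by the adversary lie in a box, then $y^*$ is within $\delta$ of that box in each coordinate.*

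3) *If $R<\infty$ and $A$ has an eigenvalue on the unit circle, then*
$$\limsup_{t\to\infty}\frac{t\,W(t)}{g(t)}\le1+\varepsilon.$$

*In particular, if $\rho(A)\le1$, the protocol is nontrivial, and with $R=\infty$ it achieves resilient agreement from every initial state.*

*Proof.* 1) The constraints hold by Theorem 1. By Lemma 2, each normal target is eventually constant. By (3), the final values agree across normal links. The normal subgraph is connected by Lemma 1, so they have a common value $y^*$.

The sum in (6) has finitely many nonzero terms. By Lemma 3(a), it telescopes for large $t$, giving $r_i(t)=A^t(\theta+\Pi y^*)$. From then on $d_i=0$ and $c_i=0$, so $e_i\to0$ by (8).

2) Suppose that links are only deleted. If no agent fills a given slot in some round, then no agent fills it later, since no new links appear. Each slot has at most $M-1$ agents to reach, so nothing is filled in round $M-1$. Tables therefore coincide across every link that is present in that round, and step 3 changes nothing. The common table of the normal agents contains all their initial states. This proves the first two assertions.

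For the third, the vectors $y_i(M)$ of the normal agents lie in the box. Enlarge each side outward to the nearest multiples of $\delta$. Step 3 keeps the normal targets in the enlarged box.

3) All estimates below are uniform over initial states and attacks. Since $v_i\le3nR$, the times $T_i$ have a fixed integer upper bound $T$. For $t\ge T/\sigma$, Lemma 3(a) and summation by parts turn (6) into
$$r_i(t)=A^t\theta+\sum_{s\ge T}\Gamma(t,s)y_i(s). \tag{9}$$

Fix a normal link $\{i,j\}$ and put $\zeta(s)=y_i(s)-y_j(s)$. By (3) and (4),
$$\sum_{s\ge T}\|\zeta(s)\|\le nR,\qquad\sum_{s\ge T}w(t,s)\zeta(s)\in\frac{1+\varepsilon}{t}\,\mathcal X.$$
Lemma 3(d) now yields
$$\|r_i(t)-r_j(t)\|\le(1+\varepsilon)\frac{g(t)}t+O(t^{\kappa-3}).$$

By (9) and Lemma 3(c), $d_i(t)-d_j(t)=O(t^{-2})$. Subtract the equations (8) for $i$ and $j$. Both errors lie in $\Omega$, both corrections $c$ vanish, and $A_K$ is a contraction. Hence $e_i(t)-e_j(t)=O(t^{-2})$.

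Thus $W(t)\le(1+\varepsilon)g(t)/t+O(t^{\kappa-3})$. The claim follows because $g(t)/t=\Theta(t^{\kappa-2})$. ∎

### 5.3 Optimality analysis

We use the covering method of [9]. Let $\mathcal G$ be confusable. We first find admissible subgraphs $H_1,H_2,H_3$, a set $S$ of vertices of $H_1$, and agents
$$a\in S\cap H_2,\qquad b\in H_2\cap H_3,\qquad c\in(H_3\cap H_1)\setminus S.$$
They must have the following property: the set $E_S$ of links of $H_1$ with exactly one end in $S$ contains no link of $H_2$ or $H_3$.

- If $H_1\cap H_2$ is disconnected, let $S$ be a component and put $H_3=H_2$. Take $a\in S$, and take $b=c$ in another component.
- If $H_1\cap H_2\cap H_3$ is empty, let $S$ be the vertex set of $H_1\cap H_2$. The three agents exist by Lemma 1. Each link of $E_S$ has one end outside $H_2$ and the other outside $H_3$.

The *unrolled network* has a copy $(i,\nu)$ of each vertex $i$ of $H_1\cup H_2\cup H_3$ at each *level* $\nu\in\mathbb Z$. A link $\{i,j\}\in E_S$ with $i\in S$ joins $(i,\nu)$ to $(j,\nu+1)$. Every other link of the union joins copies at equal levels.

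Each copy of $i$ runs the protocol of $i$. Links of $\mathcal G$ at $i$ that lie outside the union are *free ports*, on which we supply messages of our choice.

A *sheet* is one of the following: the copy of $H_2$ at one level, the copy of $H_3$ at one level, or the copy of $H_1$ with $S$ at level $\nu$ and its other vertices at level $\nu+1$.

**Lemma 5.** *The unrolled network is connected, and each of its links lies in a sheet. On each sheet, the copies behave exactly as the normal agents do in some run on $\mathcal G$ under an $F$-local attack.*

*Proof.* By construction, every copy and every link lies in a sheet. Sheets are connected by Lemma 1. Consecutive members of the sequence
$$(a,\nu),\quad(c,\nu+1),\quad(b,\nu+1),\quad(a,\nu+1) \tag{10}$$
share a sheet, and every sheet arises in this way. This gives connectedness.

Given a sheet copying $H_k$, let the adversary select $H_k$. On every other link, it delivers to a normal agent the message that the agent's copy receives. Induction on the rounds gives the last claim. ∎

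Call a protocol *shift-invariant* if it is defined for all initial states in $\mathbb R^n$ and has the following symmetry. For each $z$ there are maps $\Lambda_{z,t}$ on round-$t$ messages that fix the empty message. If $z$ is added to an agent's initial state and these maps are applied to everything it receives, then they are applied to everything it sends, and its inputs do not change. This expresses that only relative states are used.

**Theorem 3.** *Let $\mathcal G$ be confusable, and consider any protocol.*

1) *If $\rho(A)=1$, $R<\infty$ and the protocol is nontrivial, then*
$$\liminf_{t\to\infty}\frac{t\,W(t)}{g(t)}\ge1.$$

*For the remaining parts, suppose that, for some $\eta>0$, the protocol achieves resilient agreement from all initial states in $\mathcal X$ of spread at most $\eta$.*

2) *If $\rho(A)>1$, there is $\theta$ with $\Pi_u\mathcal X-\theta\subseteq\mathcal C_i$ for all $i$, and the protocol fails nontriviality.*

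3) *If $\rho(A)\ge1$, the protocol is not shift-invariant.*

4) *If $\rho(A)\ge1$, there is a run in which all normal agents start at one point $z$, but $x_i(t)-A^tz\not\to0$.*

*Proof.* The *step run* $(z,z')$ of the unrolled network starts levels $\nu\ge1$ at $z$ and levels $\nu\le0$ at $z'$. We call these two sets of levels the *sides*. The free ports of a copy receive the messages of the unanimous run from that copy's initial state.

Information crosses one link per round, and none crosses a free port. Hence a copy at distance greater than $t$ from the other side has the same inputs before time $t$, and the same state at time $t$, as its agent in the corresponding unanimous run.

1) Given $t$, choose a vertex $z$ of $\mathcal X$ with $\|A^tz\|=g(t)$, and consider the step run $(z,-z)$. The network is connected and locally finite, and both sides are infinite. So there are copies $p$ and $p'$ on opposite sides, each at distance exactly $t+1$ from the other side.

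The sides are joined only between levels $0$ and $1$. Thus $p$ and $p'$ are connected by a path of length at most $2t+C'$, where $C'$ is independent of $t$. By Lemma 5, the states at the ends of each link differ by at most $W(t)$. Nontriviality, applied to the finitely many vertices of $\mathcal X$, gives
$$2g(t)-o(1)\le\|x_p(t)-x_{p'}(t)\|\le(2t+C')W(t).$$
Since $g$ is bounded away from zero, the claim follows.

2) For any agent or copy $p$, define
$$\theta_p=\lim_{t\to\infty}A_u^{-t}\Pi_ux_p(t)=\Pi_ux_p(0)+\sum_{k\ge0}A_u^{-k-1}\Pi_uBu_p(k). \tag{11}$$
The series converges uniformly over admissible inputs. In the unanimous run from $z$, agreement gives a common value $\theta(z)$. By (11), $\Pi_uz-\theta(z)\in\mathcal C_i$ for every $i$.

Let $z,z'\in\mathcal X$ with $\|z-z'\|\le\eta$. In their step run, agreement holds on every sheet, so all $\theta_p$ are equal. As $p$ moves away from the other side, its inputs match those of a unanimous run for longer and longer. By (11), the common value equals both $\theta(z)$ and $\theta(z')$.

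Since $\mathcal X$ is convex, $\theta(\cdot)$ is constant. This proves the inclusion. Nontriviality would give $\theta(z)=\Pi_uz$, which is not constant.

3) Choose $z$ with $2z\in\mathcal X$, $\|z\|\le\eta$ and $A^tz\not\to0$. Suppose the protocol is shift-invariant. Start level $\nu$ at $\nu z$ and leave the free ports silent.

By induction on $t$, the messages at level $\nu+1$ are the images under $\Lambda_{z,t}$ of those at level $\nu$. The inputs are therefore equal, and
$$x_{(a,1)}(t)-x_{(a,0)}(t)=A^tz.$$
But agreement on the three sheets in (10), with $\nu=0$, forces this difference to tend to zero.

4) For the same $z$, use the step run $(z,0)$. Again $x_{(a,1)}-x_{(a,0)}\to0$. So the limits $x_{(a,1)}(t)-A^tz\to0$ and $x_{(a,0)}(t)\to0$ cannot both hold. The sheet of $H_2$ at level $1$ or at level $0$ gives the required run. ∎

For $\rho(A)=1$ and $R<\infty$, Theorems 2 and 3 give an exact value on every confusable graph:
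$$\inf\ \limsup_{t\to\infty}\frac{t\,W(t)}{\max_{z\in\mathcal X}\|A^tz\|}=1. \tag{12}$$
The infimum is over nontrivial protocols. The value does not depend on $B$, on the input bounds, or on the confusable graph.

### 5.4 Robustness thresholds

The model of [1] excludes attacks at the initial instant. The next lemma shows that no fixed attack-free period avoids Theorem 3 on all $2F$-robust graphs.

**Lemma 6.** *For every $\ell\ge1$ there is a confusable $2F$-robust graph on which Theorem 3 holds even if the adversary must be inactive in rounds $0,\dots,\ell-1$.*

*Proof.* Take a clique of $4F$ vertices, the *core*, and split it into two equal halves. Add two *tubes*. Each has $2\ell$ layers of $2F$ vertices, with consecutive layers completely joined. In each tube, join $F$ vertices of the first layer to all of one half of the core, and the other $F$ to all of the other half. Finally, join a new vertex $a$ to $F$ vertices in the last layer of each tube.

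Order the vertices from the core outward. Every vertex outside the core has at least $2F$ earlier neighbors. If a nonempty set is not $2F$-reachable, its earliest vertex must therefore lie in the core. The set then contains more than $2F$ core vertices. Two such sets intersect, so the graph is $2F$-robust.

Let $H_k$ be the graph without tube $k$, for $k=1,2$. Both subgraphs are admissible, and $a$ is isolated in their intersection. Unroll with $S=\{a\}$. There are no free ports.

Consider a sheet. Its core and its copy of $a$ are attached to two different copies of the deleted tube. In $\mathcal G$, give the inner $\ell$ layers of that tube the initial states of the first copy, and the outer $\ell$ layers those of the second. This identifies every agent of $\mathcal G$ with a copy, and it preserves all links except those between the two middle layers.

By induction, in the attack-free run from these states, an agent at distance at least $t$ from the middle layers sends the same round-$t$ messages as its copy. The end layers are at distance $\ell-1$. Thus the attack in Lemma 5 need not deviate before round $\ell$.

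The initial states used here come from two consecutive levels. In each application in the proof of Theorem 3, they lie in $\mathcal X$ and have the required spread. ∎

The obstructions of Theorem 3 disappear on all other $(F+1)$-robust graphs. The agreement step below uses known tools: transmission along paths [12, 13], and the phase-king method [14] in the general form of [15].

**Proposition 1.** *Let $\mathcal G$ be $(F+1)$-robust and not confusable, and let the agents know $\mathcal G$ and $F$. Let $0<\eta<\infty$ be arbitrary if $\rho(A)\le1$, and sufficiently small otherwise. There is a nontrivial shift-invariant protocol with the following property. If the normal initial states have spread at most $\eta$, then under every $F$-local attack*
$$x_i(t)-A^ty^*\to0\quad\text{for all normal }i,$$
*for some $y^*$ in the smallest box containing those states. Convergence is exponential, uniformly over these initial states and attacks.*

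*Proof.* **Transmission.** To send an item to $j$, agent $i$ has it relayed along every simple $i$–$j$ path, with a separate message field for each path. This takes at most $M$ rounds. Agent $j$ accepts an item if, for some admissible subgraph containing $i$ and $j$, all $i$–$j$ paths of that subgraph delivered it. If there is no unique such item, $j$ records $\bot$. Malformed items count as $\bot$.

If $i$ and $j$ are normal, the true item qualifies through the normal subgraph. Any other qualifying subgraph shares an $i$–$j$ path with the normal one, since their intersection is connected. Hence only the true item qualifies.

**Agreement.** Call a set *large* if it contains the vertices of an admissible subgraph. The set of normal agents is large, and any three large sets intersect.

Run the following in parallel for every $j$. Agent $j$ sends $x_j(0)$ to everyone. Each agent takes the received vector as its value, or its own initial state if it received $\bot$. Then, for $k=1,\dots,M$:

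1. Everyone sends its value to everyone, including itself. An agent *proposes* a vector if it received that vector from a large set.
2. Everyone sends its proposal, if any. An agent adopts a vector if the set of its proposers meets every large set. The agent is *locked* for this phase if that set is large.
3. Agent $k$ sends its value. Unlocked agents adopt it if they receive a vector.

Two large sets share a normal agent, so all normal proposals in a phase coincide. A set that meets every large set contains a normal agent, so step 2 is unambiguous.

If a normal agent is locked on a vector, the normal proposers of that vector meet every large set. All normal agents then adopt it in step 2. Consequently, whether or not anyone is locked, a phase with normal $k$ ends in agreement. If the normal agents begin a phase in agreement, they all lock and keep their value.

The normal agents thus obtain a common list $z_1,\dots,z_M$, with $z_j=x_j(0)$ for normal $j$. In each coordinate put
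$$y^*=\max_{L\text{ large}}\ \min_{j\in L}z_j.$$
The normal set is large and meets every large set, so $y^*$ lies in the stated box.

**Control.** The procedure ends at a fixed time $T_0$. Apply zero input until then, and put $e_i(t)=x_i(t)-A^ty^*$. Then $\|e_i(T_0)\|\le\sqrt n\,\eta\|A^{T_0}\|$. By the choice of $\eta$, Lemma 4 applies to this ball.

Run the DMPC of Section 4.2 with its clock starting at $T_0$, applying zero if it is infeasible. The proof of Theorem 1, with $d_i=0$, gives feasibility under the stated hypotheses and uniform exponential convergence. Adding a fixed $z$ to the initial state and all received vectors adds $z$ to all sent vectors and to $y^*$, and leaves $e_i$ unchanged. The protocol is therefore shift-invariant. The box property gives nontriviality. ∎

**Theorem 4.** *Let Assumption 1 hold, and let $F\ge1$ and $R<\infty$. The table gives the least $r$ such that every $r$-robust graph admits a nontrivial protocol with the stated properties. The protocol may depend on the graph. In the last row, initial states are restricted to a sufficiently small positive spread, which may also depend on the graph.*

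| Dynamics | Resilient agreement | Agreement and $W(t)\to0$ | Agreement and shift invariance |
|---|---|---|---|
| $\rho(A)=1$, power bounded | $F+1$ | $F+1$ | $2F+1$ |
| $\rho(A)=1$, not power bounded | $F+1$ | $2F+1$ | $2F+1$ |
| $\rho(A)>1$ | $2F+1$ | $2F+1$ | $2F+1$ |

*Proof.* For $\rho(A)=1$, we have $g(t)/t\to0$ exactly when $\kappa=1$, that is, when $A$ is power bounded. So the entries $F+1$ suffice by Theorem 2. The entries $2F+1$ suffice by Lemma 1 and Proposition 1. They are necessary by Lemma 6 and parts 1)–3) of Theorem 3.

To see that $F$ is insufficient, delete one tube from the graph of Lemma 6. The same ordering argument shows that the result is $F$-robust. The core together with the isolated vertex $a$ is admissible. Start the core at a point $z\in\mathcal X$ with $A^tz\not\to0$, and start $a$ at $0$. Let the adversary replay the corresponding unanimous run to each. Nontriviality then rules out agreement. ∎

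We close the analysis with three remarks.

1) **Comparison with the DMPC scheme of [1].** For $\rho(A)\le1$, Theorem 2 gives the conclusion of [1, Theorem 2] on the same graphs. It needs no detectability, no initial feasibility assumption and no Laplacian eigenvalues. For $\rho(A)>1$, it does not cover every initial condition that [1] may allow under detected attacks. Theorem 3(2) shows that Assumption 2 is unavoidable, up to the boundary, once detection is dropped.

2) **Comparison with trimming algorithms.** On $(2F+1)$-robust graphs, the algorithm of [2] keeps the agreed value in the range of the normal initial values. Algorithm 2 gives only the weaker guarantees of Theorem 2, and it uses absolute coordinates. By parts 3) and 4) of Theorem 3, every protocol must give up both that range guarantee and shift invariance on confusable graphs when $\rho(A)\ge1$.

3) **Discussion on convergence.** For $\kappa\ge2$, every single attack is eventually overcome, although $W(t)$ does not tend to zero. There is no contradiction, because the worst attack depends on $t$. Also, (12) is asymptotic. We make no optimality claim about the transient, which can be long when the input sets or $\varepsilon$ are small.

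## 6 Examples

Take $F=1$ and let $\mathcal G$ be the triangle, which is $2$-robust and confusable.

**Example 1: Oscillators.** For the oscillator of [1], $A$ is a rotation by a right angle, so $g(t)=\sqrt2R$. By (12), the infimum of $\limsup tW(t)$ over nontrivial protocols is $\sqrt2R$.

**Example 2: Double integrators.** Let $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$ and $B=\begin{bmatrix}0\\1\end{bmatrix}$. Algorithm 2 reaches consensus under every attack, however small the input bound. Since $g(t)/t\to R$, the infimum of $\limsup W(t)$ over nontrivial protocols is exactly $R$. This is the distance covered in one round at the largest initial speed.

**Example 3: An unstable agent.** Let $x(t+1)=2x(t)+u(t)$ with $|u|\le1$, so that $\mathcal C_i=[-1,1]$. Resilient agreement is possible if $R<1$. It is impossible if $R>1$, even when the agents are known to start within an arbitrarily small positive distance of each other. On the $3$-robust complete graph with five agents, it is possible for every $R$ when the spread is small.

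## 7 Conclusion

On $(F+1)$-robust networks, constrained consensus of stabilizable linear agents does not require attack detection, provided the unstable modes can be steered to a trajectory fixed in advance. On confusable graphs this condition is necessary up to its boundary, and for $\rho(A)=1$ the optimal worst-case disagreement is given by (12). The resulting robustness thresholds are $F+1$ or $2F+1$, depending on the dynamics and on the guarantee required. Directed networks, state constraints and the largest tolerable spread in Proposition 1 are not settled here.
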